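# Differential Privacy of the Lipschitz Mechanism via Seed Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Shekelyan and Loukides (2022) showed that reporting the set of the $\kappa$ best noisy scores is $\varepsilon$-differentially private (DP) whenever the noise has a $1$-Lipschitz log-survival function and the scores are suitably scaled. This work makes three contributions. First, it proves their theorem in full generality with one linear map. Multiplying the uniform seeds of the winners by $e^{-\varepsilon/\kappa}$ keeps them ahead on every neighboring input, and it multiplies volume by $e^{-\varepsilon}$. No output probability is computed, and nothing is conditioned on. Second, the same map handles discrete noise and constrained families of subsets. Third, an example shows that the theorem fails if the order of the winners is released.

## 1. Introduction

Let $\mathbb{Y}$ be a finite set of candidates, each with a loss computed from a data object $\hat x\in\mathbb{X}$. Private selection asks for $\kappa$ candidates of small loss, chosen so that the result reveals little about any one user. Two data objects are *neighbors* if they differ in the participation of one user. Only the symmetry of this relation is used below.

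**Definition 1.1 (sensitivity).** A function $g:\mathbb{X}\to\mathbb{R}$ has sensitivity $\Delta$ if $|g(\hat a)-g(\hat b)|\le\Delta$ for all neighbors $\hat a,\hat b$.

**Definition 1.2 ($\varepsilon$-DP selection).** A mechanism with finitely many outputs is $\varepsilon$-DP if $\Pr[S\mid\hat b]\ge e^{-\varepsilon}\Pr[S\mid\hat a]$ for every output $S$ and all neighbors $\hat a,\hat b$.

The Lipschitz mechanism of Shekelyan and Loukides (2022) contains the exponential mechanism (McSherry & Talwar, 2007), report-noisy-max (Dwork & Roth, 2014), permute-and-flip (McKenna & Sheldon, 2020) and their oneshot versions. Their main theorem (Theorem 4.1 there) states that it is $\varepsilon$-DP, and every mechanism in their paper inherits its privacy from that theorem. Their proof writes an output probability as an integral, reduces to a worst-case neighbor, factors the integrand and bounds the factors. This work contributes the following.

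**I. Seed Scaling.** The mechanism generates its noise from a uniform point of a unit cube, so its output probabilities are volumes. We compare two such volumes by shrinking one region along $\kappa$ axes until it fits inside the other (cf. Theorem 3.1). The map does not depend on the noise distribution or on the data.

**II. Constrained Selection.** The proof needs no formula for the output probabilities. It therefore still works when only certain $\kappa$-subsets are allowed, such as the perfect matchings of a graph, and when the noise is discrete (cf. Theorem 3.2).

**III. Sets vs Rankings.** The theorem concerns the unordered set of winners, and this is necessary: releasing their order can incur an arbitrarily large privacy loss (cf. Lemma 4.1).

Appendix A.2 adds short derivations of the privacy and utility bounds for the canonical top-$k$ mechanism of the same paper. We use the following notation.

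| Notation | Meaning |
|---|---|
| $\log$ | natural logarithm |
| $F^{-1}(u)$ | $\min\{x: F(x)\ge u\}$, for a distribution function $F$ and $u\in(0,1)$ |
| $\operatorname{vol}$ | Lebesgue measure on the cube $(0,1)^{\mathbb{Y}}$ |
| $\Pr[S\mid\hat x]$ | probability of reporting $S$ on input $\hat x$ |

## 2. Lipschitz Mechanism for Discrete Selection

**Definition 2.1 (Lipschitz mechanism; Shekelyan & Loukides, 2022).** Let $F$ be a distribution function such that $\log(1-F)$ is $1$-Lipschitz on $\mathbb{R}$. Let $\varepsilon>0$ and $1\le\kappa\le|\mathbb{Y}|$, and let $\mathrm{loss}(y\mid\cdot)$ have sensitivity $\Delta>0$ for each $y\in\mathbb{Y}$. Put

$$q_y(\hat x)=-\frac{\varepsilon}{2\kappa\Delta}\,\mathrm{loss}(y\mid\hat x).$$

The mechanism draws independent $U_y\sim\mathrm{Unif}(0,1)$ and reports the set of $\kappa$ candidates with the largest noisy scores $q_y(\hat x)+F^{-1}(U_y)$. Any rule may be used for ties.

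We call $v_y=1-U_y$ the *seed* of $y$. The seed vector is uniform on $(0,1)^{\mathbb{Y}}$, and a seed $v$ produces the noise

$$N(v)=F^{-1}(1-v)=\min\{x: 1-F(x)\le v\}. \tag{1}$$

Each score $q_y$ has sensitivity $\varepsilon/(2\kappa)$, so each difference $q_i-q_j$ has sensitivity $\varepsilon/\kappa$. The *lead* of $i$ over $j$ is the noisy score of $i$ minus that of $j$.

Since $F<1$ everywhere, the noise is unbounded above and every $\kappa$-subset has positive probability. Definition 1.2 thus agrees with the formulation through log-probabilities in the original paper. The usual choices of $F$ are listed in Appendix A.1.

## 3. Differential Privacy Guarantees

### 3.1 Lipschitz Mechanism

**Theorem 3.1.** *The mechanism of Definition 2.1 is $\varepsilon$-DP.*

*Proof.* Fix neighbors $\hat a,\hat b$, a $\kappa$-subset $S$ and any $c>\varepsilon/\kappa$.

Multiplying a seed $v$ by $e^{-c}$ raises its noise by at least $c$. Indeed, for $z=N(e^{-c}v)$, the Lipschitz condition and (1) give

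$$1-F(z-c)\le e^{c}\,(1-F(z))\le v,\qquad\text{so}\qquad N(v)\le z-c. \tag{2}$$

Let $A$ be the set of seed vectors at which, on $\hat a$, every $i\in S$ has a nonnegative lead over every $j\notin S$. Let $T$ multiply the $\kappa$ seeds in $S$ by $e^{-c}$ and keep the others. Applying $T$ increases each of these leads by at least $c$, while replacing $\hat a$ by $\hat b$ decreases it by at most $\varepsilon/\kappa<c$. So on $\hat b$ every point of $T(A)$ yields $S$, and

$$\Pr[S\mid\hat b]\;\ge\;\operatorname{vol}T(A)\;=\;e^{-\kappa c}\operatorname{vol}A\;\ge\;e^{-\kappa c}\Pr[S\mid\hat a].$$

Let $c$ decrease to $\varepsilon/\kappa$. ∎

The slack in $c$ serves only to make the leads strictly positive, so that the tie rule plays no role.

### 3.2 Constrained Selection with General Noise

The argument uses the tail of $F$ at one shift only. From the selection rule it uses only that a winning set keeps winning when its leads grow. This gives a more general statement.

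**Theorem 3.2.** *Let $\varepsilon,c>0$, and let $\mathcal{S}$ be a fixed nonempty family of $\kappa$-subsets of $\mathbb{Y}$. Let $(q_y)_{y\in\mathbb{Y}}$ be scores such that every difference $q_i-q_j$ has sensitivity $c$. Let $F$ be any distribution function with*

$$1-F(x-c)\le e^{\varepsilon/\kappa}\,(1-F(x))\qquad\text{for all }x\in\mathbb{R}.$$

*Then reporting the $S\in\mathcal{S}$ that maximizes $\sum_{y\in S}\big(q_y(\hat x)+F^{-1}(U_y)\big)$, with ties resolved by a fixed order on $\mathcal{S}$, is $\varepsilon$-DP.*

*Proof.* As in (2), multiplying a seed by $e^{-\varepsilon/\kappa}$ raises its noise by at least $c$. Fix $S\in\mathcal{S}$ and neighbors $\hat a,\hat b$. Let $T$ apply this factor to the seeds in $S$, and let $A$ be the set of seed vectors that yield $S$ on $\hat a$.

When we apply $T$ and replace $\hat a$ by $\hat b$, no lead of an $i\in S$ over a $j\notin S$ decreases. The margin of $S$ over a rival $S'\in\mathcal{S}$ is a sum of such leads, because $S\setminus S'$ and $S'\setminus S$ have equal size and can be paired off. So no margin decreases, and every point of $T(A)$ yields $S$ on $\hat b$. Finally, $\operatorname{vol}T(A)=e^{-\varepsilon}\operatorname{vol}A$. ∎

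For example, suppose the scores are counts to which each user adds $0$ or $1$. Then one may take $c=1$ and geometric noise $Z$ with $\Pr[Z\ge n]=e^{-n\varepsilon/\kappa}$ for $n=0,1,2,\ldots$

## 4. Theoretical Comparison

### 4.1 Seed Scaling vs Conditioning

The simplest earlier route known to us that covers every admissible $F$ is the original proof, streamlined along the lines of Dwork and Roth (2014, Claim 3.9) and Grivet Sébert et al. (2021). It conditions on the largest noisy score $M$ outside $S$ to obtain

$$\Pr[S\mid\hat x]=\mathbb{E}\prod_{i\in S}\Big(1-F\big(M(\hat x)-q_i(\hat x)\big)\Big). \tag{3}$$

It then couples $M(\hat a)$ with $M(\hat b)$, bounds each factor and averages. This is already short, so the useful comparison is in the steps that have to be justified.

| Step | Original | Streamlined | Theorem 3.1 |
|---|---|---|---|
| Identify the law of $F^{-1}(U)$ | ✓ | ✓ | |
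| Show that ties have probability zero | implicit | ✓ | |
| Integrate over the random threshold $M$ | ✓ | ✓ | |
| Factor the conditional probability | ✓ | ✓ | |
| Reduce to a worst-case neighbor, or couple the thresholds | ✓ | ✓ | |
| Apply the sensitivity bound and the Lipschitz condition | ✓ | ✓ | ✓ |
| Scale a volume along $\kappa$ axes and let $c\downarrow\varepsilon/\kappa$ | | | ✓ |

Formula (3) relies on a single threshold separating winners from losers. No such threshold need exist in Theorem 3.2, yet seed scaling applies there with one extra sentence.

### 4.2 Seed Scaling vs Noise Shifting

For Laplace or exponential noise there is another short proof, which adds a shift to the noise of each winner (Barthe et al., 2016; Ding et al., 2020). It needs a density $f$ with $f(x+c)\ge e^{-c}f(x)$. The distributions in Appendix A.1 have this property, but it does not follow from the Lipschitz condition, so that proof does not give Theorem 3.1.

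To see this, let $E$ be standard exponential, let $L\ge1$, and put

$$Z_L=E+L\cdot\mathbf{1}[E>1].$$

The log-survival function of $Z_L$ is continuous and piecewise linear with slopes $0$ and $-1$, so $Z_L$ is admissible. A shift by $c\in(0,1]$ moves the interval $(1-c,1)$, which has positive probability, into a gap of probability zero. Scaling the seed instead carries the noise across the gap.

Where noise shifting applies, it can also preserve the order of the winners. Seed scaling need not preserve it, and no other proof could do so for all admissible $F$.

**Lemma 4.1 (rankings are not private).** *Let $\kappa=2$, $\mathbb{Y}=\{1,2,3\}$ and $\varepsilon>0$. If the mechanism with noise $Z_L$ reports its winners in order, its worst-case privacy loss tends to infinity as $L\to\infty$.*

*Proof.* Put $s=\min\{1,\varepsilon/4\}$ and take the neighboring score vectors

$$q(\hat a)=(-L-1,\;0,\;1-s),\qquad q(\hat b)=(-L-1,\;0,\;1).$$

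Let $X_y$ be the noisy scores and $E_y$ the underlying exponential variables. Consider the event $X_1>X_2>X_3$.

On $\hat a$ it occurs whenever $E_1>2$, $1-s/2<E_2<1$ and $E_3<s/2$. This has a positive probability that does not depend on $L$.

On $\hat b$ we have $X_3\ge1$, so the event forces $X_2>1$ and hence $X_2>L+1$. Then $X_1>L+1$, which has probability $e^{-L-2}$. ∎

## 5. Related Work

Theorem 3.1 is due to Shekelyan and Loukides (2022), and our contribution to it is the proof. For $\kappa=1$, Grivet Sébert et al. (2021) had derived privacy from a tail-ratio bound at a single shift by conditioning on the other noise terms. Theorem 3.2 uses the same kind of hypothesis. Bounded hazard rates also yield stability of follow-the-perturbed-leader (Abernethy et al., 2015; 2019). Durfee and Rogers (2019) treat oneshot Gumbel noise, and Qiao et al. (2021) treat oneshot Laplace noise, whose pure DP guarantee they regard as probable folklore. Ding et al. (2021) identify permute-and-flip with exponential noise.

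Fixing an output and mapping the randomness of one run to that of a neighboring run is the method of randomness alignment (Zhang & Kifer, 2017; Ding et al., 2020). It is closely related to the couplings of Barthe et al. (2016), and a shift of exponential noise already appears in Kalai and Vempala (2005). Our proof is an alignment, and the idea of altering only the winners comes from this literature. What differs is that the alignment acts on the uniform seeds, where its cost is the same for every $F$. We have not found this argument elsewhere.

Its ingredients have precedents. Inequality (2) is the classical fact that a distribution with hazard rate at most $1$ dominates the standard exponential in the dispersive order (Shaked & Shanthikumar, 2007, Section 3.B). For exponential noise, the appendix of Shekelyan and Loukides (2022) rewrites the mechanism in terms of rescaled uniform variables in order to recover permute-and-flip. Cohen et al. (2023) rescale a hidden random probability in a different private selection problem.

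The use of score differences in Theorem 3.2 follows Dong et al. (2020). Private optimization over perturbed weights has been studied for spanning trees by Pagh et al. (2024).

## 6. Discussion

The privacy of the Lipschitz mechanism comes down to two facts. A factor $e^{-c}$ on a seed buys at least $c$ of noise, and $\kappa$ such factors cost $e^{-\kappa c}$ of volume. The same two facts cover constrained families and discrete noise. Lemma 4.1 shows that rankings require more than the Lipschitz condition, and we do not know the weakest condition on $F$ that suffices for them.

## A. Appendix

The proof of Theorem 3.1 does not depend on this appendix.

### A.1 Admissible Noise Distributions

For each standard distribution below, $-\log(1-F)$ is continuous and piecewise smooth. Its derivative is the hazard rate $F'/(1-F)$, which in each case lies in $[0,1]$. Hence $\log(1-F)$ is $1$-Lipschitz.

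| Distribution | Hazard rate for $x<0$ | Hazard rate for $x>0$ |
|---|---|---|
| Exponential | $0$ | $1$ |
| Laplace | $e^x/(2-e^x)$ | $1$ |
| Logistic | $1/(1+e^{-x})$ | $1/(1+e^{-x})$ |
| Half-logistic | $0$ | $1/(1+e^{-x})$ |
| Gumbel, with $t=e^{-x}$ | $t/(e^t-1)$ | $t/(e^t-1)$ |

### A.2 Canonical vs Peeling

Let $x_1,\ldots,x_d$ be item scores of sensitivity $1$, and let $1\le k<d$. Write $x_{[k]}$ for the $k$-th largest score, and fix a top-$k$ set $y^*$. For a $k$-subset $y$ and $\gamma\in[0,1]$, put

$$m(y)=\min_{j\in y}x_j,\qquad H(y)=\max\Big\{m(y),\,\max_{j\notin y}x_j\Big\},\qquad \mathrm{loss}(y)=(1-\gamma)H(y)-\gamma\,m(y).$$

This is the canonical loss of Shekelyan and Loukides (2022), who write $H$ as $\vec x_{[h+1]}$ and $m$ as $\vec x_{[t]}$. Their mechanism CANONICAL is Definition 2.1 applied to this loss, with $\kappa=\Delta=1$ and $\mathbb{Y}$ the set of $k$-subsets. Minima and maxima preserve sensitivity, so the loss has sensitivity $1$. By Theorem 3.1, CANONICAL is $\varepsilon$-DP.

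For utility we take Gumbel noise, as they do. We use the Gumbel-max identity: for independent standard Gumbel variables $G_y$, the maximizer of $q_y+G_y$ is $y$ with probability proportional to $e^{q_y}$ (see Durfee & Rogers, 2019). The baseline PEELING runs $k$ rounds, each picking a remaining item $j$ with probability proportional to $e^{\varepsilon x_j/(2k)}$. The error of an output $y$ is $\mathrm{err}(y)=x_{[k]}-m(y)$.

**Theorem A.1.** *Let $\gamma\in(0,1]$ and $\alpha\in(0,0.1]$.*

1. *With probability at least $1-\alpha$, CANONICAL has error at most $\frac{2}{\gamma\varepsilon}\big(k\log\frac dk+k+\log\frac1\alpha\big)$.*
2. *With probability at least $1-\alpha$, PEELING has error at most $\frac{2k}{\varepsilon}\log\frac{dk}{\alpha}$.*
3. *For some scores, PEELING has error at least $\frac{2k}{\varepsilon}\log\frac{d-k}{2\alpha}$ with probability greater than $\alpha$.*

*Proof.* In each part, let $g$ be the stated error level.

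(1) Every $y$ either equals $y^*$ or misses one of its items, so $H(y)\ge x_{[k]}=H(y^*)=m(y^*)$. Hence $\mathrm{loss}(y)-\mathrm{loss}(y^*)\ge\gamma\,\mathrm{err}(y)$. An output with error above $g$ therefore has probability at most $e^{-\gamma\varepsilon g/2}=\alpha\,(ed/k)^{-k}$. There are at most $\binom dk\le(ed/k)^k$ outputs.

(2) Some item of $y^*$ is available in every round. So a given item with score below $x_{[k]}-g$ is picked in a given round with probability at most $e^{-\varepsilon g/(2k)}=\alpha/(dk)$. Sum over items and rounds.

(3) Give $k$ items the score $g$ and the rest the score $0$. A single wrong pick causes error $g$. If the first $k-1$ picks are right, the last is wrong with probability

$$\frac{d-k}{d-k+e^{\varepsilon g/(2k)}}=\frac{2\alpha}{1+2\alpha}>\alpha. \qquad ∎$$

Suppose $d/k$ and $1/\gamma$ are $O(1)$. The first bound is then $O\big((k+\log\frac1\alpha)/\varepsilon\big)$. Since $k\log\frac k\alpha\ge(k+\log\frac1\alpha)\log k$, the second bound is larger by a factor $\Omega(\log k)$. For $d\ge2k$ the same holds for the third, so the factor separates the actual worst-case errors as well as the upper bounds.

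Parts 1 and 2 correspond to Theorem 5.6 of Shekelyan and Loukides (2022), read as a bound on $\mathrm{err}$. Their PEELING bound has $\log\frac{dk}{\alpha}-0.06$ in place of $\log\frac{dk}{\alpha}$. This does not affect the comparison, and under this reading it cannot hold in general. Take $k=1$, $\alpha=0.01$ and $d-1$ items just beyond that error level. As $d$ grows, the failure probability approaches $e^{0.06}\alpha/(1+e^{0.06}\alpha)>\alpha$.
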